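\documentclass[a4paper,notitlepage]{revtex4-1}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\atanh}{atanh}

\begin{document}
\title{Limits of density consistency from isospectral lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Density Consistency (DC) is a family of Gaussian loop corrections to Belief Propagation, with one member for each choice of closure equations. One closure reproduces the $1/d$ series for the critical temperature of the hypercubic Ising model through order $d^{-4}$. We determine how much can be gained by changing the closure. With one factor per edge, the homogeneous DC equations depend on an arc-transitive lattice only through its spectral measure. We exhibit such a lattice, a $d$-dimensional version of tungsten carbide, with exactly the spectral measure of $\Z^d$, and prove that for large $d$ the two critical temperatures differ by $(1+o(1))/(48d^3)$ in mean-field units. The Curie point is therefore not determined by the spectrum, and no closure is exact at order $d^{-3}$ on both lattices. The exponent is optimal: over all arc-transitive lattices with this spectrum, the worst-case error of the original closure is asymptotically within a factor four of the best possible. At fixed large $d$ and growing degree $q$, a variant of the construction forces an error of order $q^{-2}$, the order already achieved by the spherical model. These results follow from a rigorous formula for the error of DC in terms of the number of $K_{2,3}$ subgraphs.
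\end{abstract}
\maketitle

\paragraph*{Introduction.}

A Gaussian distribution sums the contributions of all the cycles of a graph at the cost of one matrix inversion. This is the basis of the Onsager reaction field, of adaptive TAP and of Expectation Propagation \cite{OW,Minka}. Braunstein, Catania and Dall'Asta \cite{BCD} combined it with exactness on trees in their Density Consistency (DC) schemes, which in zero field are closely related to the Sessak--Monasson approximation \cite{SM,BCDM}. The consistency condition does not fix all the Gaussian parameters, and a closure must be added. Matching Pearson correlations performed best among the closures tried in \cite{BCD}. On the hypercubic lattice it agrees with the Fisher--Gaunt series for the critical temperature \cite{FG} through order $d^{-4}$, two orders beyond the plaquette Cluster Variational Method. It is natural to ask whether this accuracy extends to similar lattices, and whether another closure could do better.

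A closure with free parameters can be fitted to any one lattice. A lower bound for all closures therefore calls for two lattices on which the DC equations coincide while the critical points differ. The close-packed structures suggest where to look. The fcc and hcp lattices have the same return probabilities \cite{IK}, which are all that enters the reaction-field critical point (see \cite{Wysin}), and their percolation thresholds are numerically very close \cite{LMZ}. Differently shaped lattice walks with equal return probabilities are also studied in \cite{BGM}. We know of no earlier proof, however, that two isospectral transitive lattices can have different Curie points. The difficulty is the precision required. Even on $\Z^d$, the classical bounds \cite{Fisher,FSS} leave a window of relative width of order $d^{-2}$, larger than the effect we need to resolve. Moreover, the infrared bound of \cite{FSS} and its recent sharpening \cite{Qiu} require reflection positivity, which cannot be assumed for a lattice of which only the spectrum is known.

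Here we obtain an isospectral partner of $\Z^d$ by restacking its diagonal layers. We then locate, for large $d$, the critical point of every arc-transitive lattice with that spectrum. The proof uses an exact cavity identity, whose remainder is controlled by the Lee--Yang theorem and by random currents. The a priori bounds come from the differential inequalities of Aizenman \cite{Aiz}. The idea of using such inequalities in place of reflection positivity or the lace expansion is that of Duminil-Copin, Markar, Panis and Slade \cite{DMPS}. We implement it through an operator inequality that needs only spectral information.

\paragraph*{The Model.}

By a \emph{lattice} $\Lambda$ we mean an infinite connected simple graph of finite degree $q$ that is arc-transitive: its automorphisms act transitively on oriented edges. The spins $x_i\in\{-1,1\}$ have weight $\exp(\beta\sum_{\langle ij\rangle}x_ix_j+h\sum_ix_i)$. We write $\beta_c$ for the onset of spontaneous magnetization and
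\[
T_c=\frac1{q\beta_c}
\]
for the critical temperature in mean-field units.

Let $A$ be the adjacency matrix, $D=A/q$, $o$ a fixed site and $\tau(M)=M_{oo}$. The \emph{spectral measure} $\nu$ of $\Lambda$ is the measure on $[-1,1]$ whose moments are the return probabilities $p_n=\tau(D^n)$. For $d\ge3$ and $m\ge1$, let $\cL(d,m)$ be the class of lattices with
\[
q=2dm,\qquad p_n=p_n(\Z^d)/m\quad\text{for all }n\ge1 .
\]
All members of a class have the same $\nu$. In particular, $\cL(d,1)$ consists of the lattices isospectral to $\Z^d$. If $\Lambda\in\cL(d,1)$, replacing every site by $m$ copies and every edge by a complete bipartite graph $K_{m,m}$ gives a lattice $\Lambda[m]\in\cL(d,m)$.

\paragraph*{Density Consistency.}

We consider DC with one factor per edge and with identical parameters on all edges of the infinite lattice. This is the setting in which the critical point is computed in \cite{BCD}. The factor $\psi=e^{\beta x_ix_j+h(x_i+x_j)/q}$ is replaced by
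\[
\phi=\exp\left[-\tfrac12\gamma_0(x_i^2+x_j^2)-\gamma_1x_ix_j+y(x_i+x_j)\right],
\]
and the product of these factors is a Gaussian with covariance $\Sigma=(q\gamma_0+\gamma_1A)^{-1}$. The tilted marginal of an edge is its Gaussian marginal multiplied by $\psi/\phi$ and restricted to $\{-1,1\}^2$.

We call \emph{pairwise scheme} any set of equations, or any update rule, for $(y,\gamma_0,\gamma_1)$ that involves only these parameters, the two edge marginals and $\beta,h,q,d$. No regularity is assumed. This covers DC with any closure relating the two marginals, as well as pairwise Expectation Propagation.

For the Pearson closure, the paramagnetic solution becomes massless ($\gamma_1=-\gamma_0$) at \cite{BCD}
\begin{equation}
\beta_p=\atanh c_*-\frac{c_*}{1-c_*^2}+\frac zq,\qquad z=\sum_{n\ge0}p_n,\qquad c_*=1-\frac1z. \label{eq:betap}
\end{equation}
We put $T_p=1/(q\beta_p)$. The spherical model, or reaction-field approximation, gives $1/z$ instead.

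\paragraph*{An isospectral lattice.}

The lattice $\Z^d$ is a stack of layers $\sum_iu_i=n$, and a step to the next layer adds one of the unit vectors $e_i$. We modify the stacking so that successive steps alternately add and subtract a unit vector. The sites of $W_d$ are the pairs $(u,n)\in\Z^d\times\Z$ with $\sum_iu_i=0$ for even $n$ and $\sum_iu_i=1$ for odd $n$. Its edges are
\[
(u,n)\sim(u+e_i,n\pm1),\qquad n\text{ even},\quad 1\le i\le d .
\]
For $d=3$ this turns the rock-salt structure into that of tungsten carbide.

\begin{thm}\label{thm:blind}
For all $d\ge3$ and $m\ge1$, $W_d[m]$ belongs to $\cL(d,m)$. At any $\beta$ and $h$, a pairwise scheme has the same homogeneous iterates and fixed points on all lattices of $\cL(d,m)$.
\end{thm}

The proof is in Appendix \ref{app:lattices}. The two stackings are distinguished by
\[
N(\Lambda)=\sum_{j\ne o}\binom{(A^2)_{oj}}3,
\]
the number of subgraphs $K_{2,3}$ having $o$ as a vertex of degree three. Two distinct sites of $\Z^d$ have at most two common neighbors. In $W_d$, the site $(0,0)$ shares $d$ neighbors with each of $(0,\pm2)$, and at most two with any other site. Thus
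\begin{equation}
N(\Z^d)=0,\qquad N(W_d)=2\binom d3. \label{eq:N}
\end{equation}

\paragraph*{Critical temperatures.}

Our main result expresses the error of DC in terms of $N$.

\begin{thm}\label{thm:main}
There are absolute constants $d_0$ and $C$ such that, for all $d\ge d_0$, $m\ge1$ and $\Lambda\in\cL(d,m)$,
\[
\left|\,T_c(\Lambda)-T_p-\frac{4N(\Lambda)}{q^6}\right|\le\frac{C}{d^{3/2}q^2}.
\]
\end{thm}

The proof occupies Appendices \ref{app:apriori} and \ref{app:cavity}. Inserting \eqref{eq:N} and the expansion of $T_p$ from \cite{BCD} gives
\begin{align*}
T_c(\Z^d)&=1-\frac1{2d}-\frac1{3d^2}-\frac{26}{48d^3}+O(d^{-7/2}),\\
T_c(W_d)&=1-\frac1{2d}-\frac1{3d^2}-\frac{25}{48d^3}+O(d^{-7/2}).
\end{align*}
The first line agrees with the formal series of \cite{FG}. The second shows that restacking raises the Curie point for large $d$, although it leaves the spectrum unchanged.

By Theorem \ref{thm:blind}, any estimate of $T_c$ extracted from the homogeneous solutions of a pairwise scheme takes a single value $\widehat T(d,m)$ on $\cL(d,m)$. This applies, for instance, to the endpoints of the paramagnetic and magnetized branches.

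\begin{thm}\label{thm:lower}
Let $\widehat T(d,m)$ be an arbitrary function.
\begin{enumerate}
\item[(i)] As $d\to\infty$,
\[
\max_{\Lambda\in\{\Z^d,W_d\}}|\widehat T(d,1)-T_c(\Lambda)|\ge\frac{1-O(d^{-1/2})}{96\,d^3},
\qquad
\sup_{\Lambda\in\cL(d,1)}|T_p-T_c(\Lambda)|\le\frac{1+O(d^{-1/2})}{24\,d^3}.
\]
\item[(ii)] For all sufficiently large $d$ and all $m\ge1$,
\[
\max_{\Lambda\in\{\Z^d[m],W_d[m]\}}|\widehat T(d,m)-T_c(\Lambda)|\ge\frac1{25\,d\,q^2},
\qquad
\sup_{\Lambda\in\cL(d,m)}|z^{-1}-T_c(\Lambda)|=O(q^{-2}).
\]
\end{enumerate}
\end{thm}

This is proved in Appendix \ref{app:lower}. By (i), no closure improves the worst-case error on $\cL(d,1)$ by more than a factor $4+o(1)$. By (ii), when the degree grows at fixed large $d$, no closure improves on the order in $q$ of the spherical model.

Away from the critical point, the same pair gives a lower bound in every dimension $d\ge3$. We show in Appendix \ref{app:chi} that the zero-field susceptibilities satisfy
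\begin{equation}
\chi(W_d)-\chi(\Z^d)=8\binom d3\beta^6+O_d(\beta^7)\qquad(\beta\to0). \label{eq:chi}
\end{equation}
Hence no pairwise scheme gives the susceptibility through order $\beta^6$ on both lattices.

\paragraph*{Discussion.}

The fourth-order accuracy found in \cite{BCD} depends on a property of $\Z^d$ that the DC equations do not detect, the absence of $K_{2,3}$ subgraphs. Among lattices with the same equations, the Pearson closure already has the optimal order. A gain in order requires additional information, for example larger factors such as the plaquettes considered in \cite{BCD}, or entries of $\Sigma$ between non-adjacent sites. Our lower bounds do not apply to such methods. Indeed, by Theorem \ref{thm:main} the corrected estimate $T_p+4N/q^6$ is exact through order $d^{-3}$ on all of $\cL(d,1)$.

One spectrum can carry arbitrarily many Curie points. If $d=jk$ with $k\ge3$, the $j$-th Cartesian power of $W_k$ belongs to $\cL(d,1)$ and has $N=2j\binom k3$. For fixed $j$ its critical temperature is $T_p+1/(48j^2d^3)+O(d^{-7/2})$. These values are distinct for $j=1,\dots,J$ once $d$ is a large multiple of $J!$.

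We have not made $d_0$ explicit, and we do not prove that $W_3$ and $\Z^3$ have different critical points.

\appendix

\section{General properties of the lattices}\label{app:lattices}

\subsection{Proof of Theorem \ref{thm:blind}}

The graph $W_d$ has degree $2d$. It is connected, since two steps lead from $(0,0)$ to $(e_i-e_j,0)$ and to $(0,\pm2)$. Translations act transitively on the sites with even $n$. Coordinate permutations and $n\mapsto-n$ fix $(0,0)$ and act transitively on its neighbors. The automorphism $(u,n)\mapsto(e_1-u,1-n)$ exchanges even and odd layers. Hence $W_d$ is arc-transitive.

A closed walk of length $2n$ from $(0,0)$ consists of a closed walk of the layer index and a choice of $e_{i_1}-e_{j_1}+\dots+e_{i_n}-e_{j_n}=0$. The number of such walks is
\[
\binom{2n}n\sum_{k_1+\dots+k_d=n}\left(\frac{n!}{k_1!\cdots k_d!}\right)^2=\sum_{k_1+\dots+k_d=n}\frac{(2n)!}{k_1!^2\cdots k_d!^2},
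\]
which is the number for $\Z^d$. (This identity is the known relation between hypercubic and diamond walks, see \cite{Gutt}.) Neither graph has closed walks of odd length, so $W_d\in\cL(d,1)$. Passing to $\Lambda[m]$ preserves arc-transitivity and tensors $D$ with the $m\times m$ projection whose entries are all $1/m$. This divides $p_n$ by $m$ for $n\ge1$.

On any lattice the Gaussian has mean $y/(\gamma_0+\gamma_1)$, and by arc-transitivity, for $i\sim j$,
\[
\Sigma_{ii}=\frac1q\int\frac{d\nu(\lambda)}{\gamma_0+\gamma_1\lambda},\qquad
\Sigma_{ij}=\tau(D\Sigma)=\frac1q\int\frac{\lambda\,d\nu(\lambda)}{\gamma_0+\gamma_1\lambda}.
\]
Both edge marginals are thus the same functions of the parameters throughout $\cL(d,m)$. \qed

\subsection{Bounds on $N$}

Write $a_j=(A^2)_{oj}$, so that $a_o=q$, $\sum_ja_j=q^2$ and $\sum_ja_j^2=q^4p_4$. It follows that $6N-\sum_ja_j^3$ is constant on $\cL(d,m)$. Passing to $\Lambda[m]$ multiplies $\sum_ja_j^3$ by $m^4$. Hence \eqref{eq:N} gives
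\begin{equation}
N(W_d[m])-N(\Z^d[m])=2m^4\binom d3. \label{eq:DN}
\end{equation}

\begin{lem}\label{lem:N}
Every $\Lambda\in\cL(d,1)$ has $N\le4\binom d3$.
\end{lem}

\begin{proof}
Here $q^4p_4=3q^2-3q$, so $\sum_{j\ne o}a_j(a_j-1)=q(q-2)$. For $a\ge2$, let $n_a$ be the number of sites $j\ne o$ with $a_j=a$. By arc-transitivity, each neighbor of $o$ is adjacent to the same number $k_a$ of them. Then $qk_a=an_a$, and $\sum_ak_a(a-1)=q-2$.

Suppose $k_a>0$ for some $a>d$. The last identity forces $k_a=1$. Then $a$ divides $q=2d$, so $a=q$, which contradicts $a-1\le q-2$. Thus $a_j\le d$ for $j\ne o$, and $N\le(d-2)q(q-2)/6=4\binom d3$.
\end{proof}

\subsection{High-temperature susceptibility}\label{app:chi}

We prove \eqref{eq:chi} with the linked-cluster expansion (compare \cite{Sykes}). With $t=\tanh\beta$, the coefficient of $t^n$ in $\chi$ is $\sum_Fw_n(F)[F]$. The sum is over connected graphs with at most $n$ edges, $[F]$ is the number of copies of $F$ per site, and $w_n$ does not depend on the lattice.

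By M\"obius inversion, $[F]$ is a fixed linear combination of the numbers of homomorphisms per site of the quotients of $F$. Only bipartite quotients contribute. Apart from $K_{2,3}$, a connected bipartite graph with at most six edges has at most one cycle, so its homomorphisms are counted by $q,p_4,p_6$. The two series therefore agree through $t^5$, and at order $t^6$ only graphs $F$ with six edges can contribute to the difference.

For such $F$, give each edge its own variable $t_e$. Then $w_6(F)$ is the coefficient of $\prod_{e}t_e$ in $\sum_{i\ne j}\langle x_ix_j\rangle_F$. It is $2$ for the path and $0$ for other trees. It is $0$ if $F$ has exactly one cycle: correlations factorize at cut vertices, and the correlation $(u+v)/(1+uv)$ across two arcs of weights $u,v$ has no term $uv$. For $K_{2,3}$, by parity only the two vertices of degree three contribute. Their correlation is $(u+v+w+uvw)/(1+uv+vw+wu)$, so $w_6=2(1-3)=-4$.

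Now $[K_{2,3}]=N/2$, which contributes $-2N$. The contribution of the path is the number of six-step self-avoiding walks from $o$. Exactly one identification of the vertices $0,\dots,6$ of the path produces $K_{2,3}$, namely $0=4$ and $2=6$, and its M\"obius coefficient is $+1$. So this number is $6N$ plus a quantity common to both lattices. The total is $4N$, and \eqref{eq:N} gives \eqref{eq:chi}. \qed

\section{Bounds up to the critical point}\label{app:apriori}

\subsection{Notation and known results}

From now on $h=0$, $\Lambda\in\cL(d,m)$, $d$ is large, and
\[
b=q\beta,\qquad s=\frac1{2d}\ge\frac1q .
\]
Constants in $O(\cdot)$ and $\lesssim$ are absolute. For matrices, $\le$ is the entrywise order and $\preceq$ is the order of quadratic forms. In the free infinite-volume state, let $G_{ij}=\langle x_ix_j\rangle$, $\chi=\sum_jG_{oj}$ and
\[
U(i,j,k,l)=G_{ij}G_{kl}+G_{ik}G_{jl}+G_{il}G_{jk}-\langle x_ix_jx_kx_l\rangle .
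\]
The following facts hold on $\Lambda$ and on its subgraphs.
\begin{itemize}
\item Correlations are nonnegative and increase with the couplings, and $G\le1+\beta AG$ \cite{Grif,Simon}.
\item In nonnegative fields, the covariance of two spins is nonincreasing in each field (GHS) \cite{GHS}.
\item For a set $F$ of odd size, $\langle x_l\prod_{i\in F}x_i\rangle\le\sum_{i\in F}G_{il}$ \cite{Newman}.
\item A finite-volume partition function does not vanish if some sites carry fields with positive real part and the others carry no field \cite{LY,LS}.
\item The Lebowitz inequality and the tree bound hold \cite{Leb,Aiz}:
\begin{equation}
0\le U(i,j,k,l)\le2\sum_aG_{ia}G_{ja}G_{ka}G_{la}. \label{eq:tree}
\end{equation}
\end{itemize}
On a transitive graph, $\chi<\infty$ for $\beta<\beta_c$, and $\chi\to\infty$ as $\beta\uparrow\beta_c$ \cite{ABF,DCT}.

The lattice is bipartite because $p_n=0$ for odd $n$. Its spectral radius is $1$, so its automorphism group is unimodular \cite{SW}. The mass-transport principle then gives $\tau(MM')=\tau(M'M)$ for bounded operators that commute with the automorphisms.

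We also need some random-walk estimates. Pairing opposite steps in $\Z^d$ gives $p_{2n}\le(2n-1)!!\,s^{n-1}/q$. Next, $1-\cos k\ge2k^2/\pi^2$ on $[-\pi,\pi]$, and a $d$-dimensional ball of radius $\rho$ has volume at most $(2\pi e\rho^2/d)^{d/2}$. Hence
\begin{equation}
\nu\big((1-\epsilon,1]\big)\le(3\epsilon)^{d/2}/m\qquad(0<\epsilon<1). \label{eq:tail}
\end{equation}
Splitting the integral at $1-\lambda=1/6$, we get $\int\lambda^{2n}(1-\lambda)^{-2}d\nu\lesssim s^{n-1}/q$ for $n=1,2,3$. Put $V=\sum_{n\ge1}D^n$, summed entrywise. Since $p_2=1/q$ and $p_4=3s(1-s)/q$, we have
\begin{equation}
\sum_jV_{oj}^2\lesssim\frac1q,\qquad z=1+\frac{1+3s+O(s^2)}q,\qquad N\le q^5p_4\lesssim sq^4. \label{eq:rw}
\end{equation}

\subsection{The a priori estimate}

\begin{lem}\label{lem:apriori}
For $d$ large, $q\beta_c\le2$. Moreover, for all $\beta<\beta_c$ and $1\le n\le6$,
\begin{equation}
\tau(D^nG)\le\tau(GD^nG)\lesssim\frac{s^{\lceil n/2\rceil-1}}q,\qquad\sup_a\,(VG)_{oa}\lesssim\frac1q. \label{eq:apriori}
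\end{equation}
\end{lem}

\begin{proof}
For $\beta<\beta_c$, Eq.~\eqref{eq:tree} and dominated convergence show that $G$ is continuously differentiable in the row-sum norm, and hence in operator norm. With $E_{ij}=\frac12\sum_{k,l}D_{kl}U(i,j,k,l)$,
\begin{equation}
\frac{dG}{db}=GDG-E,\qquad0\le E\le BG^2,\qquad B=\tau(GDG). \label{eq:diff}
\end{equation}
Writing the row sums of $E$ as $\kappa\chi^2$, we get $d\chi/db=(1-\kappa)\chi^2$ with $0\le\kappa\le B$.

Fix $\eta=1/64$ and $\delta=\eta/(1+\eta)$. Fix $\chi_0\ge1/\delta$ such that $3/(\eta(\sqrt\chi-1))\le\chi^{-1/4}$ for $\chi\ge\chi_0$. Since $B=0$ at $b=0$, there is a maximal interval $[0,b_1)\subseteq[0,q\beta_c)$ on which $B<1/(2\chi_0)$. We work on this interval until Step 3. Integrating the equation for $\chi$ gives
\begin{equation}
\frac1\chi\le1-\Big(1-\frac1{2\chi_0}\Big)b . \label{eq:chib}
\end{equation}
In particular $b_1\le2$.

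\emph{Step 1: an operator bound.} Let $P=G/\chi$, so that $0\preceq P\preceq1$. A prime denotes the derivative with respect to $\xi=\int_0^b\chi$. Note that $\chi\le e^\xi$. The symmetric matrix $\delta G^2-E$ has nonnegative entries and row sums $(\delta-\kappa)\chi^2$, so $\delta G^2-E\preceq(\delta-\kappa)\chi^2$. Therefore
\[
P'\preceq P(D-\delta)P+\delta-\kappa-(1-\kappa)P\preceq P(D-\delta)P-P+\delta .
\]
We compare $P$ with the following function of $D$:
\[
Q=\eta+(1-\eta)\Phi,\qquad\Phi=\big[1+(e^{\xi/2}-1)(1-D)\big]^{-1}.
\]
We have $\Phi'=-\frac12[\Phi(1-\Phi)+(1-D)\Phi^2]$ and $0\preceq\Phi\preceq Q\preceq 1$. All these operators commute, so
\[
Q(D-\delta)Q-Q+\delta=-(1-\delta)(1-\eta)^2\Phi(1-\Phi)-(1-D)Q^2\preceq Q'.
\]
Thus $X=Q-P$ vanishes at $\xi=0$ and satisfies $X'\succeq MX+XM^*$, where $M=\frac12[(Q+P)(D-\delta)-1]$. If $\Psi'=-\Psi M$ and $\Psi(0)=1$, then $\Psi$ is invertible and $(\Psi X\Psi^*)'\succeq0$. Hence $X\succeq0$.

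For $\chi\ge\chi_0$, let $\Pi$ be the spectral projection of $D$ onto $1-D<1/(\eta(\sqrt\chi-1))$. Then $\Phi\preceq\eta+\Pi$. Together with \eqref{eq:tail}, this gives
\begin{equation}
G\preceq\chi(2\eta+\Pi),\qquad\tau(\Pi)\le\chi^{-d/8}/m. \label{eq:op}
\end{equation}

\emph{Step 2: moments.} Let $y_n=\tau((DG)^n)$. These functions are nondecreasing, equal $p_n$ at $b=0$, and satisfy $dy_n/db\le ny_{n+1}$ by \eqref{eq:diff}.

If $\chi\le\chi_0$, then $b\le1-1/(2\chi_0)$ by \eqref{eq:chib}. In this range $G\le(1-bD)^{-1}$, so $y_8\le(2\chi_0)^8p_8\lesssim s^3/q$.

If $\chi\ge\chi_0$, put $H=G^{1/2}DG^{1/2}$. Then $y_n=\tau(H^n)$, $\|H\|\le\chi$ and $H\preceq G$. By \eqref{eq:op},
\[
y_9=\tau(H^4HH^4)\le2\eta\chi y_8+\chi\,\tau(\Pi H^8\Pi)\le2\eta\chi y_8+\chi^{9-d/8}/m .
\]
Since $d\chi/db\ge\chi^2/2$, it follows that
\[
\frac{dy_8}{d\chi}\le\frac{y_8}{2\chi}+\frac{16}m\chi^{7-d/8}.
\]
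Multiply by $\chi^{-1/2}$ and integrate from $\chi_0$. The last term contributes $O(2^{-d/8}/m)$, which is $O(s^3/q)$. We conclude that $y_8\lesssim\sqrt\chi\,s^3/q$ on all of $[0,b_1)$.

Now $\int\sqrt\chi\,db\le2\int_1^\infty\chi^{-3/2}d\chi=4$ and $p_7=0$, so $y_7\lesssim s^3/q$. Applying $y_n\le p_n+2ny_{n+1}$ for $n=6,\dots,1$ gives $y_n\lesssim s^{\lceil n/2\rceil-1}/q$ for $1\le n\le7$.

\emph{Step 3: conclusion.} From $1\le G\le1+bDG$ we get $\tau(D^nG)\le\tau(GD^nG)\le y_n+2y_{n+1}$. This is the first part of \eqref{eq:apriori} on $[0,b_1)$. In particular $B\lesssim1/q$, so $B\le1/(4\chi_0)$ for large $d$. By continuity, $b_1=q\beta_c$.

Finally, $VG\le V+2VDG\le D+3VDG$. By Cauchy--Schwarz and \eqref{eq:rw},
\[
(VDG)_{oa}^2\le\tau(GD^2G)\sum_jV_{oj}^2\lesssim q^{-2}.\qedhere
\]
\end{proof}

\section{Computation of $\beta_c$}\label{app:cavity}

Throughout, $0<\beta<\beta_c$, so $\beta\le2/q$. A superscript $o$ refers to the model with the site $o$ removed, and $\partial o$ is the set of neighbors of $o$. Sums over $\{i,j,k\}$ run over the three-element subsets of $\partial o$. For $l\ne o$ define
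\[
L_l=\beta\sum_{i\in\partial o}G^o_{il},\qquad K_l=2\beta^3\sum_{\{i,j,k\}}U^o(i,j,k,l),
\]
and set $K_o=0$. For $i\in\partial o$ define
\[
g=\sum_{j\in\partial o\setminus i}G^o_{ij},\qquad\theta=\tfrac23\beta^2(1+3g).
\]
By arc-transitivity, $g$ does not depend on $i$.

\subsection{An exact cavity equation}

Let $S=\sum_{i\in\partial o}x_i$, and let $c$ be the nearest-neighbor correlation. For $l\ne o$ put
\[
Z(\lambda)=\langle e^{\lambda S}\rangle^o,\qquad f_l(\lambda)=\langle x_le^{\lambda S}\rangle^o/Z(\lambda).
\]
Conditioning on $x_o=1$ does not change even correlations, and amounts to taking $\lambda=\beta$. Hence $f_l(\beta)=G_{ol}$ and $f_l'(\beta)=(AG)_{ol}-qc\,G_{ol}$. With $R_l=f_l(\beta)-\beta f_l'(\beta)$ for $l\ne o$ and $R_o=0$, we obtain for every $l$
\begin{equation}
(1+bc)G_{ol}-b(DG)_{ol}=\delta_{ol}+R_l. \label{eq:dyson}
\end{equation}

\begin{lem}\label{lem:LY}
Uniformly in $l\ne o$, $R_l=(\theta G_{ol}+K_l)(1+O(q^{-3/2}))$.
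\end{lem}

\begin{proof}
We use the Lee--Yang theorem in the manner of \cite{NewmanLY,LS}. It passes to infinite volume by Hurwitz's theorem. The function $Z$ is even and of exponential type, with purely imaginary zeros. Thus $Z(\lambda)=\prod_n(1+\lambda^2/\omega_n^2)$ with $\omega_n>0$. Comparing fourth cumulants and using \eqref{eq:tree} and \eqref{eq:apriori},
\[
12\sum_n\omega_n^{-4}=\sum_{i,j,k,k'\in\partial o}U^o(i,j,k,k')\le2q^4\sum_a(DG)_{oa}^4\lesssim q^2\,\tau(GD^2G)\lesssim q .
\]
Hence $\beta^2/\omega_n^2\lesssim q^{-3/2}$ for all $n$.

If $\lambda$ and $\zeta$ have positive real parts, then
\[
\langle e^{\lambda S+\zeta x_l}\rangle^o=Z(\lambda)\big(\cosh\zeta+f_l(\lambda)\sinh\zeta\big)\ne0 .
\]
The values $-\coth\zeta$ cover the open left half-plane except for the point $-1$. As $f_l$ is continuous and not identically $-1$, it follows that $\operatorname{Re}f_l\ge0$ on the right half-plane. Also, $f_l$ is odd, meromorphic, and real and bounded on the real axis. Its Herglotz representation therefore reads
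\[
f_l(\lambda)=\sum_n\frac{\alpha_n\lambda}{\lambda^2+\omega_n^2},\qquad\alpha_n\ge0 .
\]
Comparing nonnegative terms one by one gives
\[
G_{ol}=\beta f_l'(0)\big(1+O(q^{-3/2})\big),\qquad
R_l=\sum_n\frac{2\alpha_n\beta^3}{(\beta^2+\omega_n^2)^2}=-\frac{\beta^3}3f_l'''(0)\big(1+O(q^{-3/2})\big).
\]
Here $\beta f_l'(0)=L_l$, and $-f_l'''(0)$ is the sum of $U^o(i,j,k,l)$ over all ordered triples in $\partial o$. Since $U^o(i,i,j,l)=2G^o_{ij}G^o_{il}$, the triples with a repeated index contribute $2(1+3g)L_l/\beta$. Therefore $-\beta^3f_l'''(0)/3=\theta L_l+K_l$. Both terms are nonnegative, and the claim follows.
\end{proof}

\subsection{Cavity correlations}

\begin{lem}\label{lem:g}
$g=b^2(3s-2/q)+O(s^2)$. In particular $g\lesssim s$.
\end{lem}

\begin{proof}
Distinct sites $i,j\in\partial o$ are not adjacent. Let $n_{ij}=(A^2)_{ij}-1$ be the number of their common neighbors other than $o$. Keeping only the paths through these neighbors gives
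\[
G^o_{ij}\ge\tanh\big(n_{ij}\atanh(\tanh^2\beta)\big)=\beta^2n_{ij}\big(1+O(q^{-2})\big).
\]
Iterating $G^o\le1+\beta A^oG^o$ gives $G^o_{ij}\le\beta^2n_{ij}+\beta^3(A^3G)_{ij}$. After summing over $j$ and averaging over $i$, the last term is at most $\beta^3q^4\tau(D^5G)\lesssim s^2$. Finally, arc-transitivity gives $(A^3)_{io}=q^3p_4$, so
\[
\sum_{j\in\partial o\setminus i}n_{ij}=q^3p_4-2q+1=q^2\big(3s-2/q+O(s^2)\big).\qedhere
\]
\end{proof}

The next lemma is where the non-spectral quantity $N$ enters.

\begin{lem}\label{lem:K}
We have
\[
\frac1\chi\sum_lK_l=4N\beta^6+O(s^2q^{-2}),\qquad\sum_lV_{ol}K_l\lesssim s^2q^{-2}.
\]
\end{lem}

\begin{proof}
\emph{Upper bounds.} By \eqref{eq:tree},
\begin{equation}
K_l\le\sum_{a\ne o}w_aG_{al},\qquad w_a=4\beta^3\sum_{\{i,j,k\}}G^o_{ia}G^o_{ja}G^o_{ka}. \label{eq:w}
\end{equation}
For $a\in\partial o$ we have $w_a\le4\beta^3(g^2/2+g^3/6)$, so these sites contribute $O(s^2q^{-2})$ to $\sum_aw_a$. For the other sites,
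\[
w_a\le\tfrac23L_a^3,\qquad L_a\le\beta(AG)_{oa}\le u_a+v_a,
\]
where $u_a=b^2(D^2)_{oa}$ and $v_a=b^3(D^3G)_{oa}$. By \eqref{eq:apriori}, $u_a+v_a\lesssim1/q$, and so
\[
\sum_a\big[(u_a+v_a)^3-u_a^3\big]\lesssim\frac1q\sum_a(u_a+v_a)v_a\lesssim\frac{\tau(D^5G)+\tau(GD^6G)}q\lesssim\frac{s^2}{q^2}.
\]
Also $\sum_{a\ne o}u_a^3=6N\beta^6+O(\beta^6q^4p_4)=6N\beta^6+O(sq^{-3})$. Altogether, using \eqref{eq:rw},
\[
\sum_aw_a\le4N\beta^6+O(s^2q^{-2})\lesssim sq^{-2}.
\]
Summing \eqref{eq:w} over $l$ gives the upper bound in the first claim. The second claim follows from $\sum_lV_{ol}K_l\le\sum_aw_a(VG)_{oa}\lesssim sq^{-3}$.

\emph{Lower bound.} Fix $\{i,j,k\}$ and let $\mathcal A$ be the set of their common neighbors other than $o$. Then $|\mathcal A|\le q$ and $\sum_{\{i,j,k\}}|\mathcal A|=N$.

Work first in a large finite subgraph of $\Lambda\setminus o$. A current $\mathbf n$ assigns an integer $n_e\ge0$ to each edge and has weight $\prod_e\beta^{n_e}/n_e!$. Its sources are the sites at which the sum of the incident $n_e$ is odd. For a function $Y(\mathbf n)$, let $\mathcal E[Y]$ be its weighted sum over currents with sources $\{i,j,k\}\triangle\{l\}$, divided by the total weight of currents without sources.

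Aizenman's identity \cite{Aiz} states that $U^o(i,j,k,l)$ equals $2\langle x_ix_jx_kx_l\rangle^o$ times the probability that the four sites are connected in the sum of two independent currents, one with these sources and one with none. Put
\[
Y=\sum_{a\in\mathcal A}n_{ai}n_{aj}n_{ak}.
\]
If $Y\ge1$, then $i,j,k$ are connected in the first current, and by parity their cluster contains $l$. Hence
\begin{equation}
U^o(i,j,k,l)\ge2\,\mathcal E[\mathbf 1_{Y\ge1}]\ge2\,\mathcal E[Y]-\mathcal E[Y(Y-1)]. \label{eq:bonf}
\end{equation}
Write $(n)_r$ for the falling factorial, and $x_e$ for the product of the spins at the ends of $e$. Shifting $n_e$ by $r_e$ shows that
\[
\mathcal E\Big[\prod_e(n_e)_{r_e}\Big]=\beta^{\sum_er_e}\Big\langle x_ix_jx_kx_l\prod_ex_e^{r_e}\Big\rangle^o .
\]
Thus both sides of \eqref{eq:bonf} are finite combinations of correlations, and the inequality passes to infinite volume. In particular $\mathcal E[Y]=\beta^3\sum_{a\in\mathcal A}G^o_{al}$.

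Since $n^2=n+(n)_2$, the function $Y(Y-1)$ is a sum of $7|\mathcal A|$ products of falling factorials of total degree at least four, and $|\mathcal A|(|\mathcal A|-1)$ products of degree six. Each gives a correlation of $x_l$ with an odd number of spins, at most five, that do not depend on $l$. The sum of such a correlation over $l$ is at most $5\chi$. Therefore
\[
\sum_{l\ne o}\mathcal E[Y(Y-1)]\lesssim\big(|\mathcal A|\beta^4+|\mathcal A|^2\beta^6\big)\chi\lesssim|\mathcal A|\beta^3\chi/q .
\]
By GHS, applied to the field $\lambda$ on $\partial o$, we have $G^o_{al}\ge G_{al}-G_{oa}G_{ol}$. The right side vanishes at $l=o$, and $G_{oa}\le b(DG)_{oa}\lesssim1/q$. Hence $\sum_{l\ne o}G^o_{al}\ge\chi(1-O(1/q))$. Inserting these bounds in \eqref{eq:bonf} and summing over triples gives
\[
\sum_lK_l\ge4N\beta^6\chi\,\big(1-O(1/q)\big).
\]
This completes the proof, because $N\beta^6/q\lesssim s^2q^{-2}$.
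\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Set $\Delta=1+bc-\theta-b$ and $r_l=R_l-\theta(G_{ol}-\delta_{ol})$. Equation \eqref{eq:dyson} becomes
\begin{equation}
b\,(G-DG)_{ol}+\Delta G_{ol}=(1-\theta)\delta_{ol}+r_l. \label{eq:final}
\end{equation}
Here $r_o=0$. By Lemmas \ref{lem:LY} and \ref{lem:g}, $r_l=K_l(1+O(q^{-3/2}))+O(q^{-7/2})G_{ol}$.

Let $\varepsilon=s^{3/2}q^{-2}$, and take $\beta$ so close to $\beta_c$ that $1/\chi\le\varepsilon$. Summing \eqref{eq:final} over $l$, dividing by $\chi$ and using Lemma \ref{lem:K}, we find
\[
\Delta=4N\beta^6+O(\varepsilon)=O(sq^{-2}).
\]
Next, multiply \eqref{eq:final} by $(D^n)_{ol}$ and sum over $l$ and $n\ge0$. The series $\sum_n\tau(D^nG)$ converges by \eqref{eq:apriori}, so the first term telescopes to $b$. We get
\[
b+\Delta\big(1+(VG)_{oo}\big)=(1-\theta)z+\sum_lV_{ol}r_l .
\]
By \eqref{eq:apriori} and Lemma \ref{lem:K}, both $\Delta(VG)_{oo}$ and the last sum are $O(\varepsilon)$. Hence
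\[
b=z-\theta z-4N\beta^6+O(\varepsilon).
\]
In particular $b=z+O(q^{-2})=1+1/q+O(s^2)$. We may thus replace $N\beta^6$ by $Nq^{-6}$ within the error. Lemma \ref{lem:g} now gives
\[
\theta z=\frac{2b^2z(1+3g)}{3q^2}=\frac2{3q^2}\Big(1+9s-\frac3q+O(s^2)\Big).
\]

On the DC side, \eqref{eq:rw} gives $qc_*=1+3s-1/q+O(s^2)$. Expanding \eqref{eq:betap},
\begin{equation}
q\beta_p=z-\tfrac23qc_*^3+O(q^{-4})=z-\frac2{3q^2}\Big(1+9s-\frac3q+O(s^2)\Big). \label{eq:bp}
\end{equation}
The two corrections to $z$ agree. Letting $\beta\uparrow\beta_c$, we obtain
\[
q\beta_c=q\beta_p-4Nq^{-6}+O(\varepsilon).
\]
Both $q\beta_c$ and $q\beta_p$ are $1+O(1/q)$, and $Nq^{-7}=O(\varepsilon)$. Taking reciprocals proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

The value $T_p$ is constant on $\cL(d,m)$. By Theorem \ref{thm:main} and \eqref{eq:DN}, uniformly in $m$,
\[
T_c(W_d[m])-T_c(\Z^d[m])=\frac{8m^4}{q^6}\binom d3+O(d^{-3/2}q^{-2})=\frac{1+O(d^{-1/2})}{12\,d\,q^2}.
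\]
Any number differs from one of these two temperatures by at least half of this gap. This proves both lower bounds.

For $m=1$, Lemma \ref{lem:N} gives $0\le4N/q^6\le1/(24d^3)$, and Theorem \ref{thm:main} yields the upper bound in (i). For any $m$, we have $T_p=1/z+O(q^{-2})$ by \eqref{eq:bp} and $N/q^6=O(q^{-2})$ by \eqref{eq:rw}. This yields the upper bound in (ii). \qed

\end{document}
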